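\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Jo}{\mathcal{J}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\sK}{s_{\mathrm K}}
\newcommand{\sU}{s_{\mathrm U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How Slowly Can the State Be Sampled?\\ A Sampling Theorem for Data-Driven Kalman Filtering\\ of Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much data is needed to learn the Kalman filter of an unknown stable linear Gaussian system when inputs and outputs are recorded at every step and the state at most once every $L$ steps. The filter must be accurate at all times from a given initial mean, transient included. Suppose that the modes are nonzero, well conditioned, observed and not aliased. Then the record length needed for a small mean-square gap $\varepsilon^2$ is $\varepsilon^{-2}s^{-2}$, up to a factor polynomial in the dimensions, in $L$, and in the bounds and margins assumed. Here $s$ is an explicit singular value of multirate observability and controllability matrices. It has one form when the noise covariances and the sign of the determinant of the state matrix are known, and another when they are not. Two least-squares problems attain this length from a white input and periodic samples. The matching local lower bound allows feedback inputs of bounded power and any fixed sampling schedule. After a small Gaussian perturbation of the state matrix, the modal conditions hold with high probability. If also $L$ times the number of inputs and outputs is small compared with the order $n$, then $s$ can be read from the spectrum. With known covariances it is the $L$-step decay of a mode near the \emph{median}. With unknown covariances it is that of one of the \emph{fastest} modes. For a Gaussian state matrix of spectral radius $\rho<1$, fixed numbers of inputs and outputs, and $L=o(n)$, the two costs are $((2+o(1))/\rho^2)^L$ and $(\Theta(n/L))^L$, up to powers of $n$.
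\end{abstract}

\section{Introduction}

A Kalman filter for a physically defined state needs a model in the physical coordinates \cite{AM}. Input-output data fix a model only up to a change of coordinates, so in general the state itself has to be measured during training. Such measurements are often slow, as when a concentration is obtained by laboratory analysis. Whoever plans the experiment must therefore decide how often to take them.

The two extreme choices are well understood. If the state is measured at every step and the process noise is nondegenerate, least squares needs polynomially many samples \cite{Sim}; the hard examples of \cite{TP} use degenerate noise. If the state is never measured, a realization and its filter can still be learned \cite{OO,TMP}. The cost then depends on the conditioning of the observability and controllability matrices \cite{BLMY}, which is very poor for large systems with few sensors \cite{SLM}.

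Less is known in between. Duan, Liu, Xing and Johansson \cite{Duan} posed the problem of learning a Kalman filter from fast input-output data and slow state samples. They proved convergence for known noise covariances, with constants that depend on the smallest singular value of the observability matrix. In econometrics, mixed-frequency autoregressions are estimated from extended Yule--Walker equations \cite{CZ}. They are generically identifiable \cite{And}, in spite of the aliasing caused by slow sampling alone \cite{HS}, and non-Gaussian noise gives further identifiability results \cite{Tank}. Finite-sample bounds exist for random sampling patterns in which consecutive observations occur \cite{DdC}. Ye et al.\ \cite{Ye} recently bounded the regret of online state estimation with a limited number of state queries. To our knowledge, none of these works determines how the cost of learning grows with the time between state samples.

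This paper determines that cost up to polynomial factors, system by system, for stable systems that satisfy a modal nondegeneracy condition. The criterion is either the error in the state matrix or the gap to the Kalman filter over the whole online trajectory. The results are as follows.
\begin{enumerate}
\item A multirate data-driven Kalman filter (MDKF), computed in polynomial time, reaches the gap $\varepsilon^2$ with probability $1-\delta$ from a record of length $\varepsilon^{-2}s^{-2}\log(1/\delta)$, where $s$ is an explicit singular value (\textbf{Theorem \ref{thm:upper}}).
\item For small $\varepsilon$, this length is necessary for any learner that succeeds on the system and on one nearby system. Feedback inputs of bounded power and irregular fixed schedules do not help (\textbf{Theorem \ref{thm:lower}}).
\item The modal condition holds with high probability after a small Gaussian perturbation of the state matrix. For such systems, with $L(m+2p)\ll n$ for $m$ inputs and $p$ outputs, known covariances make $s$ the $L$-step decay of a mode near the median. Thus the faster half of the modes may die out between samples. With unknown covariances, nearly all modes must survive (\textbf{Theorems \ref{thm:spec}} and \textbf{\ref{thm:median}}).
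\item For large systems of this kind, with bounded $m,p$, polynomial margins, known covariances and a limiting median modulus in $(0,1)$, a record of polynomial length suffices if and only if $L=O(\log n)$ (\textbf{Corollary \ref{cor}}). For Gaussian state matrices, ignorance of the covariances raises the cost from exponential in $L$ to $(\Theta(n/L))^L$ (\textbf{Theorem \ref{thm:gauss}}).
\end{enumerate}

Section 2 states the problem and Section 3 constructs the filter. Section 4 defines $s$ and relates it to the spectrum. Section 5 gives the matching bounds, Section 6 works out the Gaussian example, and Section 7 concludes. Proofs are in the Appendix.

\medskip\noindent\emph{Notations}: $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The eigenvalues of $A$ are ordered from fast to slow, $|\lambda_1|\le\dots\le|\lambda_n|$. One parameter $\kappa\ge2$ bounds all dimensions, norms and inverse margins. The letter $c$ denotes an absolute constant that may change from line to line, and $a\lesssim b$ means $a\le\kappa^cb$. A factor $n^{O(1)}$ lies between two fixed powers of $n$.

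\section{Problem Formulation}

\subsection{System Model}

Consider
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k,
\end{equation}
with $x_k\in\R^n$, $n\ge2$, $u_k\in\R^m$ and $y_k\in\R^p$. The noises $\omega_k\sim\mathcal N(0,Q)$ and $\nu_k\sim\mathcal N(0,R)$ and the initial state are independent. Write $\theta=(A,B,C,Q,R)$, and let $\|\theta'-\theta\|$ be the largest of the five matrix distances.

\begin{assumption}\label{as1}
The numbers $n,m,p,L,\|A\|,\|B\|,\|C\|,\|Q^{\pm1}\|,\|R^{\pm1}\|$ are at most $\kappa$, and $|\lambda_n|\le1-1/\kappa$.
\end{assumption}

\begin{assumption}\label{as2}
The eigenvalues of $A$ are simple, with unit eigenvectors $\phi_i$ and spectral projectors $\Pi_i$. For all $i\ne j$ and all complex $\zeta$ with $\zeta^L=1$,
\[
|\lambda_i|\ge1/\kappa,\qquad \|\Pi_i\|\le\kappa,\qquad \|C\phi_i\|\ge1/\kappa,\qquad |\lambda_i-\zeta\lambda_j|\ge1/\kappa .
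\]
\end{assumption}

\begin{remark}
The last two inequalities are quantitative forms of the Hautus test and of the classical condition of nonpathological sampling. They allow the observability matrix and $A^L$ to be exponentially ill conditioned. Theorem \ref{thm:median} shows that Assumption \ref{as2} is typical.
\end{remark}

\subsection{Data Collection}

Let $\Sigma$ solve $\Sigma=A\Sigma A^\top+Q$. An \emph{experiment of length $T\ge1$} starts from $x_0\sim\mathcal N(0,\Sigma)$ and records $u_k$ and $y_k$ for $0\le k\le T$. It records $x_k$ on a set of times fixed in advance, any two of which are at least $L$ apart. The input $u_k$ is any function, possibly randomized, of the observations up to time $k$, with $\E\|u_k\|^2\le\kappa$.

In the \emph{standard experiment}, the inputs are independent $\mathcal N(0,I)$ vectors, $T=(N+2)L$, and the state is recorded at the multiples of $L$.

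\subsection{Problem Statement}

As in \cite{Duan}, the filter is used on a new trajectory with $x_0\sim\mathcal N(\bar x_0,P_0)$. The covariance $0\preceq P_0\preceq\kappa I$ is fixed and known. A filter $g$ maps $(\bar x_0,u_{[0,k-1]},y_{[1,k]})$ to an estimate $\hat x_k$. Let $x_k^*$ be the Kalman estimate for the true $\theta$. The \emph{gap} of $g$ is
\[
\gap_\theta(g)=\sup\ \big(\E\|\hat x_k-x_k\|^2-\E\|x_k^*-x_k\|^2\big)=\sup\ \E\|\hat x_k-x_k^*\|^2 .
\]
The supremum is over $k\ge1$, over $\|\bar x_0\|\le1$, and over causal output-feedback inputs with $\E\|u_k\|^2\le\kappa$. The two expressions agree because $x_k^*$ is a conditional mean. There are two cases of prior knowledge.
\begin{itemize}
\item \emph{Case K}: $Q$ and $R$ are known, as in \cite{Duan}, and so is the sign of $\det A$. This sign is positive for every sampled continuous-time plant.
\item \emph{Case U}: all five matrices are unknown.
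\end{itemize}

\noindent\textbf{Problem:} In each case, find the record length needed to obtain a filter with $\gap_\theta\le\varepsilon^2$, as a function of $\theta$ and $L$, and find an efficient algorithm that attains it.

\section{MDKF Design}

In the standard experiment the state covariance tends to the solution $S$ of $S=ASA^\top+Q+BB^\top$. Second moments of the record give $S$, $A^L$, $CA^j$ and $A^j[B,\ SC^\top]$. The last two families yield shift equations for $A$, of the kinds used in \cite{Duan} and \cite{CZ}, respectively. The matrix $A^L$ carries much more information when $m,p\ll n$. To use it in a shift equation we need $A^{L+1}$, which periodic sampling never reveals. The following lemma supplies it.

\begin{lemma}\label{lem:alias}
Under Assumptions \ref{as1} and \ref{as2}, every $n\times n$ matrix $\Delta$ satisfies
\[
\|\Delta A^L\|\lesssim\|A^L\Delta-\Delta A^L\|+\|C\Delta\| .
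\]
\end{lemma}

Appendix \ref{ap:alias} contains the proof. Suppose that $X$ nearly commutes with $A^L$ and that $CX\approx CA$. The lemma gives $XA^L\approx A^{L+1}$ with only a polynomial loss, even when $X$ is far from $A$.

Knowledge of $Q$ gives further equations. The matrix $S_+=S-Q-BB^\top$ equals $ASA^\top$. Therefore $U_\star=S_+^{-1/2}AS^{1/2}$ is orthogonal, a parametrization familiar from covariance assignment \cite{CS}. Moreover,
\[
A\,S(ZA)^\top=S_+Z^\top\quad\text{for every matrix }Z .
\]
So each known product $ZA$ also reveals how $A$ acts on some column vectors.

\begin{algo}[MDKF]\label{alg}
\emph{Input}: the standard experiment and a confidence level $\delta$. Put $\eta=\sqrt{\log(1/\delta)/N}$, and let $\langle\cdot\rangle$ be the average over $k=2L,3L,\dots,(N+1)L$.
\begin{enumerate}
\item For $0\le j\le L$, compute
\begin{gather*}
\hat S=\langle x_kx_k^\top\rangle,\qquad \hat M=\langle x_{k+L}x_k^\top\rangle\hat S^{-1},\\
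\hat G_j=\langle y_{k+j}x_k^\top\rangle\hat S^{-1},\qquad \hat H_j=\langle x_k[u_{k-1-j}^\top,\ y_{k-j}^\top]\rangle .
\end{gather*}
Set $\hat B=\langle x_ku_{k-1}^\top\rangle$ and $\hat C=\hat G_0$.
\item Set $\hat M_+=\tilde A\hat M$, where
\[
\tilde A=\argmin_X\ \|\hat MX-X\hat M\|_F^2+\|\hat G_0X-\hat G_1\|_F^2+\eta^2\|X\|_F^2 .
\]
\item With semicolons denoting vertical stacking, form
\begin{align*}
\hat\Ob&=[\hat G_0;\dots;\hat G_{L-1};\hat M],&\hat\Ob_+&=[\hat G_1;\dots;\hat G_L;\hat M_+],\\
\hat\Co&=[\hat H_0,\dots,\hat H_{L-1},\hat M],&\hat\Co_+&=[\hat H_1,\dots,\hat H_L,\hat M_+].
\end{align*}
\item In Case U, set
\begin{gather*}
\hat A=\argmin_X\ \|\hat\Ob X-\hat\Ob_+\|_F^2+\|X\hat\Co-\hat\Co_+\|_F^2,\\
\hat Q=\hat S-\hat A\hat S\hat A^\top-\hat B\hat B^\top,\qquad \hat R=\langle y_ky_k^\top\rangle-\hat C\hat S\hat C^\top .
\end{gather*}
In Case K, set $\hat Q=Q$, $\hat R=R$, $\hat S_+=\hat S-Q-\hat B\hat B^\top$ and $\hat A=\hat S_+^{1/2}\hat U\hat S^{-1/2}$. Here $\hat U$ minimizes
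\[
\big\|U\hat S^{-1/2}[\hat\Co,\ \hat S\hat\Ob_+^\top]-\hat S_+^{-1/2}[\hat\Co_+,\ \hat S_+\hat\Ob^\top]\big\|_F
\]
over orthogonal matrices $U$ with $\det U=\operatorname{sign}\det A$.
\item Return the time-varying Kalman filter of $\hat\theta=(\hat A,\hat B,\hat C,\hat Q,\hat R)$, started from $(\bar x_0,P_0)$. If a step is undefined, return the zero filter.
\end{enumerate}
\end{algo}

The problem for $\hat U$ is a Procrustes problem, which one singular value decomposition solves exactly \cite{Ume}. The other minimizations are linear least-squares problems.

\section{Data Informativity Analysis}

Put $F=[B,\ \Sigma C^\top]$ and define the multirate matrices
\[
\Ob=[C;CA;\dots;CA^{L-1};A^L],\qquad \Co=[F,AF,\dots,A^{L-1}F,A^L],\qquad \Jo=[\Co,\ \Sigma\Ob^\top].
\]
The matrix $\Co$ describes how a state sample is correlated with the record back to the previous sample. The matrix $\Sigma\Ob^\top$ does the same forward to the next sample. The \emph{informativity index} $s$ is
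\begin{equation}\label{eq:s}
\sK=\sigma_{n-1}(\Jo)\quad\text{in Case K},\qquad \sU=\max\{\sigma_n(\Ob),\sigma_n(\Co)\}\quad\text{in Case U}.
\end{equation}
In Case K the past and the future may share the task of covering the state space. In Case U one of them must cover it alone.

\begin{theorem}\label{thm:spec}
Let Assumptions \ref{as1} and \ref{as2} hold, and put $d=m+2p$.
\begin{enumerate}
\item[(a)] For every integer $0\le\ell\le L$ with $d\ell\le n-2$,
\[
\sU\lesssim\sK\lesssim|\lambda_{\lceil(n+d\ell)/2\rceil+1}|^{\ell}.
\]
\item[(b)] Always $\sU\gtrsim|\lambda_1|^L$. If $(m+p)L<n$, then $\sU\lesssim|\lambda_{(m+p)L+1}|^L$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:spec}. Part (a) says that about half of the modes must survive from one sample to the next. The next theorem says that half is typically enough. Only $A$ is perturbed, so it covers the choice $Q=\sigma_\omega^2I$ made in \cite{Duan}.

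\begin{theorem}\label{thm:median}
Fix $n,m,p,L,B,C,Q,R$ obeying the bounds of Assumption \ref{as1}, with $\|C\|\ge1/\kappa$. Let $A=A_0+\varsigma\,\Xi$, where $A_0$ is arbitrary, $\varsigma\ge1/\kappa$, and $\Xi$ has independent $\mathcal N(0,1)$ entries. Outside an event of probability at most $1/\kappa$, the following is true. If $A$ satisfies Assumption \ref{as1}, then Assumption \ref{as2} holds with $\kappa^c$ in place of $\kappa$, and
\begin{equation}\label{eq:median}
\sK\ge\sigma_n(\Jo)\gtrsim|\lambda_{\lfloor n/2\rfloor+1}|^L .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{ap:median}. To see why the median appears, take coordinates in which $A=\operatorname{diag}(A_1,A_2)$, with $A_1$ fast and $A_2$ slow. Consecutive state samples reveal $A_2$. Single state samples reveal the covariance $W$ between the two groups of modes, and
\[
A_1WA_2^\top=W-Q_{12}.
\]
This equation determines $A_1$ if $W$ has full row rank, which is possible only if the fast modes do not outnumber the slow ones.

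\section{MDKF Performance Evaluation}

In this section $s$ denotes $\sK$ in Case K and $\sU$ in Case U.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. Let Assumptions \ref{as1} and \ref{as2} hold, $0<\varepsilon\le1$ and $0<\delta\le1/8$. If
\[
N\ge\kappa^c\,\frac{\log(1/\delta)}{\varepsilon^2s^2},
\]
then, with probability at least $1-\delta$, Algorithm \ref{alg} returns a model with $\|\hat\theta-\theta\|\le\varepsilon$ and a filter with $\gap_\theta\le\varepsilon^2$. If $Q$ and $R$ are known but the sign of $\det A$ is not, the same holds with $s=\sigma_n(\Jo)$ after the determinant constraint is dropped.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $\theta$ satisfy Assumptions \ref{as1} and \ref{as2}, and let $0<\varepsilon\le\kappa^{-c}$ and $0<\delta\le1/8$. There is a system $\theta'$ such that:
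\begin{enumerate}
\item[(a)] $\theta'$ has the same $B,C,R$ as $\theta$, and in Case K also the same $Q$ and $\det A$. It satisfies both assumptions with $2\kappa$ in place of $\kappa$. Moreover $\|\theta'-\theta\|\lesssim\varepsilon$ and $s(\theta')\ge s(\theta)/2$.
\item[(b)] Suppose that a learner uses an experiment of length $T$ and, under each of $\theta$ and $\theta'$, returns with probability at least $1-\delta$ a filter of gap at most $\varepsilon^2$. Then
\[
T\ge\kappa^{-c}\,\frac{\log(1/\delta)}{\varepsilon^2s(\theta)^2}.
\]
The same bound holds for estimating the state matrix to within $\varepsilon$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{ap:upper} and \ref{ap:lower}. By part (a), Theorem \ref{thm:upper} applies to $\theta'$ with essentially the same $N$ as to $\theta$. The two theorems therefore give the local sample complexity at every admissible $\theta$, up to a power of $\kappa$. Combining them with Section 4 answers the question in the title.

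\begin{corollary}\label{cor}
Consider systems of order $n\to\infty$, with $m,p$ bounded, that satisfy Assumptions \ref{as1} and \ref{as2} and inequality \eqref{eq:median} with $\kappa=n^{O(1)}$. Suppose that the empirical distribution of $|\lambda_1|,\dots,|\lambda_n|$ converges to a law with a unique median $\varrho\in(0,1)$. Then
\[
\sK^{-2}=n^{O(1)}(\varrho+o(1))^{-2L}\qquad\text{for }L=o(n).
\]
For fixed $\delta\le1/8$ and inverse-polynomial $\varepsilon\le\kappa^{-c}$, the sample complexity in Case K is polynomial in $n$ if and only if $L=O(\log n)$.
\end{corollary}

Indeed, $|\lambda_r|\to\varrho$ whenever $r/n\to1/2$. The formula follows from \eqref{eq:median} and Theorem \ref{thm:spec}(a) with $\ell=L$. The choice $\ell=\min\{L,\lfloor\sqrt n\rfloor\}$ shows that $L=O(\log n)$ is necessary.

\begin{remark}
In \cite{Duan}, state samples are discarded until their spacing is at least $n$. For $L\ge n$, Theorem \ref{thm:spec}(a) gives $s\lesssim|\lambda_n|^{\lfloor(n-2)/d\rfloor}$. Under our assumptions, with spectral radius bounded away from one, every estimator of $A$ then needs a record of length $\kappa^{-c}e^{\Omega(n/d)}$. Discarding samples is harmless for the two-state reactor treated there, but it can be exponentially costly for a large plant.
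\end{remark}

\begin{remark}
The upper bound holds uniformly in $k$, so it includes the steady state. The lower bound uses the first step after a given initial mean, and it makes no claim about the steady-state gap alone. It concerns the length $T$, so it does not bound the number of state samples needed alongside a much longer input-output record. We have not optimized the exponent $c$.
\end{remark}

\section{Example}

For Gaussian state matrices both indices can be evaluated. The fastest eigenvalues are then close to zero, so Case U needs a finer argument than Theorem \ref{thm:spec}(b).

\begin{theorem}\label{thm:gauss}
Fix $m$, $p$ and $\rho\in(0,1)$. Let $A=\rho\,\Xi/\sqrt n$ and $L=o(n)$. Let $B,C,Q,R$ be deterministic, with $\|B\|,\|C\|^{\pm1},\|Q^{\pm1}\|,\|R^{\pm1}\|\le n$. With probability tending to one, Assumptions \ref{as1} and \ref{as2} hold with $\kappa=n^c$,
\[
\sK^{-2}=n^{O(1)}\Big(\frac{2+o(1)}{\rho^2}\Big)^L,\qquad\text{and}\qquad
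n^{-c}\Big(\frac{n}{7(m+p+2)\rho^2L}\Big)^L\le\sU^{-2}\le n^c\Big(\frac{en}{\rho^2L}\Big)^L .
\]
\end{theorem}

The proof is in Appendix \ref{ap:gauss}. For these systems a record of polynomial length allows a spacing of order $\log n$ when the covariances are known, and only a bounded spacing when they are not.

\section{Conclusion}

For stable systems with nondegenerate modes, one singular value gives the cost of learning the model and its Kalman filter from slow state samples, up to polynomial factors. A white input, periodic sampling and two least-squares problems attain this cost. Aliasing costs only a polynomial factor once a fast sensor observes the modes. For typical large systems with few inputs and outputs, the required sampling rate is set by damping: that of the median mode if the noise covariances are known, and that of the fastest modes if they are not.

\section{Appendix}

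\subsection{Preliminary Estimates}

Under Assumptions \ref{as1} and \ref{as2}, the expansion $A^j=\sum_i\lambda_i^j\Pi_i$ gives
\[
\textstyle\sum_{j\ge0}\|A^j\|,\quad\|A^{-1}\|,\quad\|\Sigma^{\pm1}\|,\quad\|S^{\pm1}\|,\quad\|S_+^{\pm1}\|,\quad\sK,\quad\sU\ \lesssim\ 1 .
\]
Factoring $A^L$ out of the terms with $j\ge L$ gives, for every matrix $X$,
\begin{equation}\label{eq:tail}
\|\Ob AX\|+\sum_{j\ge0}\|CA^jX\|\lesssim\|\Ob X\|,\qquad \sum_{j\ge0}\|XA^jF\|\lesssim\|X\Co\| .
\end{equation}

\begin{lemma}\label{lem:pert}
Let $\theta$ satisfy Assumptions \ref{as1} and \ref{as2}, and let $t=\|\theta'-\theta\|\le\kappa^{-c}$ with $c$ large enough. Then $\theta'$ satisfies both assumptions with $2\kappa$, and its Kalman filter $g'$ has $\gap_\theta(g')\lesssim t^2$.
\end{lemma}

\begin{proof}
Primes denote quantities of $\theta'$. We have $\|(z-A)^{-1}\|\le\kappa^2/\min_i|z-\lambda_i|$. Hence exactly one eigenvalue $\lambda_i'$ lies within $\kappa^2t$ of each $\lambda_i$. Integrating the resolvents over $|z-\lambda_i|=1/(2\kappa)$ gives $\|\Pi_i'-\Pi_i\|\lesssim t$. The vector $\Pi_i'\phi_i$ is an eigenvector of $A'$ close to $\phi_i$. This proves the first claim.

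The Kalman filter is $x_k^*=z_k+K_k(y_k-Cz_k)$, with $K_k=\bar P_kC^\top(C\bar P_kC^\top+R)^{-1}$. Writing $\Phi_k=A(I-K_kC)$,
\begin{equation}\label{eq:kf}
z_{k+1}=\Phi_kz_k+AK_ky_k+Bu_k,\qquad \bar P_{k+1}=\Phi_k\bar P_k\Phi_k^\top+AK_kRK_k^\top A^\top+Q,
\end{equation}
where $z_1=A\bar x_0+Bu_0$ and $\bar P_1=AP_0A^\top+Q$. Since $Q\preceq\bar P_k\preceq A^kP_0(A^k)^\top+\Sigma$, we have $\|\bar P_k^{\pm1}\|,\|K_k\|\lesssim1$. Also $\Phi_k\bar P_k\Phi_k^\top\preceq\bar P_{k+1}-Q\preceq(1-\kappa^{-c})\bar P_{k+1}$. Therefore
\begin{equation}\label{eq:stab}
\|\Phi_{k-1}\cdots\Phi_j\|\lesssim(1-\kappa^{-c})^{k-j},
\end{equation}
and the same holds for $\theta'$.

Among all gains, $K_k'$ minimizes the right side of the primed covariance recursion in the semidefinite order. Substituting $K_k$ for it gives
\[
\bar P_{k+1}'-\bar P_{k+1}\preceq\Phi_k(\bar P_k'-\bar P_k)\Phi_k^\top+\kappa^ctI .
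\]
Iterate from $\|\bar P_1'-\bar P_1\|\lesssim t$ using \eqref{eq:stab}, and then exchange the two systems. This gives $\|\bar P_k'-\bar P_k\|\lesssim t$, and hence $\|K_k'-K_k\|\lesssim t$.

Now run both filters on data from $\theta$. By Minkowski's inequality, $u_k,x_k,y_k,z_k$ have $L^2$ norms $\lesssim1$. By \eqref{eq:kf}, $z_{k+1}'-z_{k+1}$ equals $\Phi_k'(z_k'-z_k)$ plus a term of $L^2$ norm $\lesssim t$, and $z_1'-z_1$ has $L^2$ norm $\lesssim t$. So by \eqref{eq:stab} the two predictions, and therefore the two estimates, differ by $\lesssim t$ in $L^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:alias}}\label{ap:alias}

Let $i\ne j$ and $|\lambda_i|\le|\lambda_j|$. The ratio $z=\lambda_i/\lambda_j$ is at distance at least $1/\kappa$ from every $L$-th root of unity. If $|1-z^L|\le1/2$, write $z=\zeta\,(z^L)^{1/L}$ with the principal root and $\zeta^L=1$. The principal root has derivative at most $2$ in modulus on the disc of radius $1/2$ about $1$, so $|z-\zeta|\le2|1-z^L|$. Thus $|1-z^L|\ge1/(2\kappa)$ in all cases, that is,
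\[
|\lambda_i^L-\lambda_j^L|\ge\max\{|\lambda_i|,|\lambda_j|\}^L/(2\kappa)\qquad(i\ne j).
\]
Let $\beta$ be the right side in the lemma. Since $\Pi_i(A^L\Delta-\Delta A^L)\Pi_j=(\lambda_i^L-\lambda_j^L)\Pi_i\Delta\Pi_j$, we get $\|\lambda_j^L\Pi_i\Delta\Pi_j\|\lesssim\beta$ for all $i\ne j$. For the diagonal terms, use
\[
\lambda_j^LC\Pi_j\Delta\Pi_j=\lambda_j^LC\Delta\Pi_j-C\sum_{i\ne j}\lambda_j^L\Pi_i\Delta\Pi_j .
\]
The right side has norm $\lesssim\beta$. The range of $\Pi_j$ is spanned by $\phi_j$, so $\|\Pi_jX\|\le\kappa\|C\Pi_jX\|$ for every $X$. Hence $\|\lambda_j^L\Pi_j\Delta\Pi_j\|\lesssim\beta$ as well. Finally, $\Delta A^L=\sum_{i,j}\lambda_j^L\Pi_i\Delta\Pi_j$. \qed

\subsection{Proof of Theorem \ref{thm:spec}}\label{ap:spec}

For an index $r$, let $\Pi$ be the sum of the $\Pi_i$ with $|\lambda_i|\le|\lambda_r|$. It is a real projector of rank at least $r$, and $\|A^j\Pi\|\lesssim|\lambda_r|^j$.

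(a) We have $\sK\ge\sigma_n(\Jo)\ge\max\{\sigma_n(\Co),\sigma_n(\Sigma\Ob^\top)\}\gtrsim\sU$. Next take $r=\lceil(n+d\ell)/2\rceil+1\le n$, and impose on $w\in\R^n$ the conditions
\[
w^\top\Pi=w^\top,\qquad\Pi\Sigma w=\Sigma w,\qquad w^\top A^jF=0\ \text{ and }\ CA^j\Sigma w=0\quad(0\le j<\ell).
\]
They define a subspace of dimension at least $n-2(n-r)-d\ell\ge2$. On it, each block of $w^\top\Jo$ either vanishes or contains a factor $A^j\Pi$, or its transpose, with $j\ge\ell$. So $\|w^\top\Jo\|\lesssim|\lambda_r|^\ell\|w\|$ there, and the min-max principle bounds $\sigma_{n-1}(\Jo)$.

(b) First, $\sU\ge\sigma_n(A^L)=1/\|A^{-L}\|\gtrsim|\lambda_1|^L$. Next take $r=(m+p)L+1$. The range of $\Pi$ contains a unit vector $v$ with $CA^jv=0$ for $j<L$. The range of $\Pi^\top$ contains a unit vector $w$ with $w^\top A^jF=0$ for $j<L$. Both $\|\Ob v\|$ and $\|w^\top\Co\|$ are $\lesssim|\lambda_r|^L$. \qed

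\subsection{Proof of Theorem \ref{thm:median}}\label{ap:median}

Polynomial bounds on eigenvalue gaps and spectral projectors under real random perturbations are known \cite{BGKS,JSS}. To obtain all of Assumption \ref{as2} at once, we follow Demmel's approach of bounding the distance to an algebraic set \cite{Dem}. The next lemma adapts the random-line argument of \cite{Kane}.

\begin{lemma}\label{lem:var}
Let $f$ be a nonzero real polynomial of degree at most $q$ in $D$ variables, and let $X\sim\mathcal N(x_0,\varsigma^2I_D)$. The probability that $f$ has a complex zero within Euclidean distance $\epsilon$ of $X$ is at most $cq^3\sqrt D\,\epsilon/\varsigma$.
\end{lemma}

\begin{proof}
Let $g\sim\mathcal N(0,I_D)$ be independent of $X$, and let $\tau$ be the least modulus of a complex root of $t\mapsto f(X+tg)$. Condition on $g$ and on the component of $X$ orthogonal to $g$. Along this line $f$ almost surely has at most $q$ roots, and the coordinate of $X$ is Gaussian with standard deviation $\varsigma/\|g\|$. Hence
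\begin{equation}\label{eq:line}
\PP(\tau\le h)\le qh\sqrt D/\varsigma .
\end{equation}
Now fix $x$ with $f(x)\ne0$ and $f(x+z)=0$ for some $\|z\|\le\epsilon$. Expand $f(x+\cdot)/f(x)=1+\sum_{k\ge1}f_k$ into homogeneous parts. Some $k$ has $|f_k(z)|\ge2^{-k}$. Write $f_k(z)=\sum_\alpha a_\alpha z^\alpha$. Projection on the Hermite polynomials of degree $k$, followed by the Cauchy--Schwarz inequality, gives
\[
\E f_k(g)^2\ge\sum_\alpha a_\alpha^2\ge|f_k(z)|^2/\|z\|^{2k}\ge(2\epsilon)^{-2k}.
\]
The Carbery--Wright inequality \cite{CW} states that $\PP\big(|f_k(g)|\le b^k(\E f_k(g)^2)^{1/2}\big)\le c_0kb$ for all $b>0$, with $c_0$ absolute. So $|f_k(g)|\ge(4c_0q\epsilon)^{-k}$ with probability at least $1/2$. On the other hand, $f_k(g)$ is the coefficient of $t^k$ in $f(x+tg)/f(x)$, so $|f_k(g)|\le(q/\tau)^k$. Thus $\tau\le4c_0q^2\epsilon$ with conditional probability at least $1/2$. Comparison with \eqref{eq:line} proves the lemma.
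\end{proof}

\emph{Step 1: Assumption \ref{as2}.} Let $\gamma$ be a top right singular vector of $C$, so that $\|Cv\|\ge|\gamma^\top v|/\kappa$ for all $v$. Apply Lemma \ref{lem:var} to
\[
f(X)=\det X\cdot\operatorname{disc}(X^L)\cdot\det[\gamma^\top;\gamma^\top X;\dots;\gamma^\top X^{n-1}],
\]
where $\operatorname{disc}$ is the discriminant of the characteristic polynomial. This polynomial is nonzero and has degree at most $2Ln^2$. Outside an event of probability $1/(2\kappa)$, it has no complex zero within Frobenius distance $\epsilon=\kappa^{-c}$ of $A$. Suppose this, and suppose $\|A\|\le\kappa$.

Changing one diagonal entry of a complex Schur form of $A$ shows that $|\lambda_i|\ge\epsilon$ and $|\lambda_i-\zeta\lambda_j|\ge\epsilon$.

For the projectors we use Wilkinson's argument \cite{Wil}. Take a Schur form $\left[\begin{smallmatrix}\lambda_i&b^*\\0&A_*\end{smallmatrix}\right]$. Then $\|\Pi_i\|^2=1+\|b^*(\lambda_i-A_*)^{-1}\|^2$. A rank-one change of $A_*$ of size $1/\|(\lambda_i-A_*)^{-1}\|$ makes $\lambda_i$ a multiple eigenvalue. Hence $\|\Pi_i\|\le1+\kappa/\epsilon$.

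If $|\gamma^\top\phi_i|\le1/2$, put $v=\phi_i-(\gamma^\top\phi_i)\gamma$. The matrix $A-(A-\lambda_i)vv^*/\|v\|^2$ has the eigenvector $v$, and $\gamma^\top v=0$. It is therefore a zero of $f$, at distance at most $4\kappa|\gamma^\top\phi_i|$ from $A$. So $\|C\phi_i\|\gtrsim1$.

\emph{Step 2: the covariance between fast and slow modes.} Let $\varrho=|\lambda_{\lfloor n/2\rfloor+1}|$, and let $r\le n/2$ be the number of eigenvalues of modulus less than $\varrho$. If $r=0$, then \eqref{eq:median} follows from $\sigma_n(A^L)\gtrsim|\lambda_1|^L$. Otherwise let $\mathcal V$ be the real invariant subspace of these $r$ eigenvalues. Choose an orthogonal matrix $U$, as a piecewise smooth function of $\mathcal V$, whose first $r$ columns span $\mathcal V$. Then
\[
U^\top AU=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix}.
\]
For each $r$ we use $(\mathcal V,A_1,A_2,A_{12})$ as coordinates for $A$, as in \cite{Ede}. Their range is described by conditions on the spectra of $A_1$ and $A_2$ alone. With $\Omega=U^\top dU$, the lower left block of $U^\top dA\,U$ is $\Omega_{21}A_1-A_2\Omega_{21}$. The other blocks are $dA_1,dA_{12},dA_2$ plus terms linear in $\Omega$. So the Jacobian does not involve $A_{12}$. It follows that, given $(r,\mathcal V,A_1,A_2)$, the entries of $A_{12}$ are independent Gaussians of variance $\varsigma^2$, centred at $(U^\top A_0U)_{12}$.

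Work in the basis $U$. Condition on values for which $A_1,A_2$ are stable and have norm at most $\kappa$; Assumption \ref{as1} excludes all others. Let $Y$ solve $A_1Y-YA_2=A_{12}$, and put $Z_1=[I,\ Y]$ and $Z_2=[0,\ I]$. Then $Z_iA=A_iZ_i$. The Lyapunov equation shows that $W=Z_1\Sigma Z_2^\top$ satisfies
\[
W-A_1WA_2^\top=Q_{12}+YQ_{22}.
\]
Thus $A_{12}\mapsto W$ is an affine bijection. Since $\|Q_{22}^{-1}\|\le\kappa$, its inverse has Lipschitz constant at most $(1+\kappa^2)\cdot\kappa\cdot2\kappa\le4\kappa^4$ in the Frobenius norm. Hence $W$ is conditionally Gaussian with covariance at least $\varsigma_1^2I$, where $\varsigma_1=\varsigma/(4\kappa^4)$. In law it is the sum of a matrix of independent $\mathcal N(0,\varsigma_1^2)$ entries and an independent matrix.

By \cite[Theorem 3.3]{SST}, a fixed $r\times r$ matrix plus such noise has least singular value below $h$ with probability at most $2.35\sqrt r\,h/\varsigma_1$. The matrix $W$ has $n-r\ge r$ columns, and we apply this bound to the first $r$. Outside a further event of probability $1/(2\kappa)$, we obtain $\sigma_r(W)\gtrsim1$.

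\emph{Step 3: conclusion.} The matrix $\left[\begin{smallmatrix}I&Y\\0&0\end{smallmatrix}\right]$ equals $\sum_{i\le r}\Pi_i$. So $Z=[Z_1;Z_2]$ has $\|Z^{\pm1}\|\lesssim1$. The matrix $A_2^{-L}$ is the lower right block of $\sum_{i>r}\lambda_i^{-L}\Pi_i$, so $\|A_2^{-L}\|\lesssim\varrho^{-L}$.

Take a unit vector $w$, write $w^\top=a^\top Z_1+b^\top Z_2$, and put $\beta=\|w^\top\Jo\|$. Both $w^\top A^L$ and $A^L\Sigma w$ have norm at most $\beta$. From $w^\top A^L=[a^\top A_1^L,\ b^\top A_2^L]Z$ we get $\|b\|\lesssim\varrho^{-L}\beta$. From $A_2^LZ_2\Sigma w=Z_2A^L\Sigma w$ we get
\[
\|a^\top W+b^\top Z_2\Sigma Z_2^\top\|=\|Z_2\Sigma w\|\lesssim\varrho^{-L}\beta .
\]
Step 2 now gives $\|a\|\lesssim\varrho^{-L}\beta$. Hence $1=\|w\|\lesssim\varrho^{-L}\beta$, which is \eqref{eq:median}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{ap:upper}

The hypothesis says that $\eta\le\kappa^{-c}\varepsilon s$, with $c$ as large as we need. Since $s\lesssim1$, it also makes $\eta$ smaller than any fixed negative power of $\kappa$ that we need.

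\emph{Step 1: moments.} Stack all $x_k,u_k,y_k$ into one centred Gaussian vector $z$. Since $\sum_j\|A^j\|\lesssim1$, its covariance has norm $\lesssim1$, whatever $T$ is. Each entry of each average in Algorithm \ref{alg} is a quadratic form in $z$, whose matrix has spectral norm at most $1/N$ and Frobenius norm at most $1/\sqrt N$. By the Hanson--Wright inequality \cite{RV}, it deviates from its mean by $\lesssim\sqrt{h/N}+h/N$ with probability at least $1-2e^{-h}$. There are $\lesssim1$ entries. So with probability at least $1-\delta$ all deviations are $\lesssim\eta$, and we work on this event.

Since $\E x_kx_k^\top=S-A^k(S-\Sigma)(A^k)^\top$, the means differ from their stationary values by $\lesssim1/N$. Put $\bar F=[B,\ SC^\top]$. Then $\hat S$, $\hat M$, $\hat G_j$, $\hat H_j$ and $\langle y_ky_k^\top\rangle$ estimate $S$, $A^L$, $CA^j$, $A^j\bar F$ and $CSC^\top+R$ with errors $\lesssim\eta$.

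\emph{Step 2: the next power.} The objective defining $\tilde A$ is $\lesssim\eta^2$ at $X=A$, hence also at $\tilde A$. The penalty term gives $\|\tilde A\|\lesssim1$. The other terms then give $\|A^L\tilde A-\tilde AA^L\|+\|C(\tilde A-A)\|\lesssim\eta$. Lemma \ref{lem:alias}, with $\Delta=\tilde A-A$, yields $\|\hat M_+-A^{L+1}\|\lesssim\eta$. Let $\bar\Co$ be $\Co$ with $\bar F$ in place of $F$. Then $\hat\Ob,\hat\Ob_+,\hat\Co,\hat\Co_+$ estimate $\Ob,\Ob A,\bar\Co,A\bar\Co$ with errors $\lesssim\eta$.

\emph{Step 3: comparison of matrices.} Put $J=[\bar\Co,\ S(\Ob A)^\top]$. We claim that, for every $X$,
\begin{equation}\label{eq:comp}
\|X\Co\|\lesssim\|X\bar\Co\|,\qquad\|X\Jo\|\lesssim\|XJ\| .
\end{equation}
As in \eqref{eq:tail}, $\sum_j\|XA^jB\|\lesssim\|X\bar\Co\|$. Since $S-\Sigma=\sum_iA^iBB^\top(A^i)^\top$, this gives $\|XA^j(S-\Sigma)\|\lesssim\|X\bar\Co\|$ for all $j\ge0$. The first claim follows, and for the second it remains to bound $XS\Ob^\top$. The block $SC^\top$ occurs in $\bar\Co$. The blocks $S(CA^j)^\top$ with $1\le j<L$ occur in $S(\Ob A)^\top$. The last block is $S(A^L)^\top=S(A^{L+1})^\top A^{-\top}$. This proves \eqref{eq:comp}.

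\emph{Step 4: Case U.} The residuals of the problem defining $\hat A$ are $\lesssim\eta$ at $A$, hence also at $\hat A$. For $\Delta=\hat A-A$ this gives $\|\hat\Ob\Delta\|+\|\Delta\hat\Co\|\lesssim\eta$. By \eqref{eq:comp},
\[
\sU\|\Delta\|\le\|\Ob\Delta\|+\|\Delta\Co\|\lesssim\eta+\eta\|\Delta\| .
\]
The last term is absorbed on the left, so $\|\Delta\|\lesssim\eta/\sU$. The formulas for $\hat Q$ and $\hat R$ then give $\|\hat\theta-\theta\|\lesssim\eta/\sU$.

\emph{Step 5: Case K.} We have $AJ=[A\bar\Co,\ S_+\Ob^\top]$, that is,
\[
U_\star S^{-1/2}J=S_+^{-1/2}[A\bar\Co,\ S_+\Ob^\top].
\]
Matrix square roots and their inverses have Lipschitz constants $\lesssim1$ near $S$ and $S_+$. So the Procrustes residual is $\lesssim\eta$ at the feasible point $U_\star$, hence also at $\hat U$. With $\Delta=\hat U-U_\star$, it follows that $\|\Delta S^{-1/2}J\|\lesssim\eta$.

The matrix $U_\star^\top\hat U$ is orthogonal with determinant one. Its nonreal eigenvalues come in conjugate pairs, and $-1$ has even multiplicity. Hence the largest singular value of $\Delta$ has multiplicity at least two. Its right singular space therefore contains a unit vector orthogonal to the last left singular vector of $S^{-1/2}J$. Using \eqref{eq:comp},
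\[
\|\Delta S^{-1/2}J\|\ge\|\Delta\|\,\sigma_{n-1}(S^{-1/2}J)\gtrsim\|\Delta\|\,\sK .
\]
Without the determinant constraint, the same inequalities hold with $\sigma_n$ in place of $\sigma_{n-1}$. Thus $\|\hat\theta-\theta\|\lesssim\eta/s$ in every case, and Lemma \ref{lem:pert} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

Perturbing a system in a nearly unobservable direction is the idea behind the input-output lower bound of \cite{BLMY}. Here the perturbation must also be hidden from the state samples. It must leave $\Sigma$ unchanged and barely move any $A^j$ with $j\ge L$.

\emph{Step 1: construction.} Let $0<t\le\kappa^{-c}$; its value is fixed in Step 4. We construct $A'=A+\Delta$ such that the stationary covariance is still $\Sigma$ and
\begin{equation}\label{eq:alt}
t\lesssim\|\Delta\|\le\|\theta'-\theta\|\lesssim t,\qquad\beta:=\|\Ob\Delta\|+\|\Delta\Co\|\lesssim ts .
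\end{equation}

In Case U, take unit vectors with $\|\Ob v\|=\sigma_n(\Ob)$ and $\|w^\top\Co\|=\sigma_n(\Co)$. Set $\Delta=tvw^\top$ and $Q'=\Sigma-A'\Sigma A'^\top$. Then \eqref{eq:alt} is immediate.

In Case K, take $V\in\R^{n\times2}$ with orthonormal columns and $\|V^\top\Jo\|=\sK$. Let $U$ rotate the range of $\Sigma^{1/2}V$ by the angle $t$ and fix its orthogonal complement. Set $A'=A\Sigma^{1/2}U\Sigma^{-1/2}$ and $Q'=Q$. Then $A'\Sigma A'^\top=A\Sigma A^\top$ and $\det A'=\det A$. Since $\|A^{\pm1}\|,\|\Sigma^{\pm1}\|\lesssim1$, the first part of \eqref{eq:alt} holds. Moreover $\Delta=A\Sigma V\Theta V^\top$ for a $2\times2$ matrix $\Theta$ with $\|\Theta\|\lesssim t$. Both $\|V^\top\Co\|$ and $\|\Ob\Sigma V\|$ are at most $\sK$, so \eqref{eq:tail} gives the second part.

In both cases Lemma \ref{lem:pert} shows that $\theta'$ satisfies the assumptions with $2\kappa$.

\emph{Step 2: the visible powers barely move.} Put $D_j=A'^j-A^j$. We claim that
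\begin{equation}\label{eq:D}
\sum_{j\ge0}\big(\|CD_j\|+\|D_jF\|\big)+\sum_{j\ge L}\|D_j\|\lesssim\beta .
\end{equation}
We have $D_j=\sum_{i<j}A^i\Delta A'^{\,j-1-i}=\sum_{i<j}A'^{\,i}\Delta A^{j-1-i}$. These identities, \eqref{eq:tail} and $\sum_j\|A'^j\|\lesssim1$ bound the first sum. Next,
\[
\Pi_iD_L\Pi_l'=\Big(\sum_{a=0}^{L-1}\lambda_i^a\lambda_l'^{\,L-1-a}\Big)\Pi_i\Delta\Pi_l' .
\]
Because $|\lambda_i|\ge1/\kappa$, the scalar has modulus at most $L\kappa(|\lambda_i|^L+|\lambda_l'|^L)$. Use $\lambda_i^L\Pi_i=\Pi_iA^L$ and $\lambda_l'^L\Pi_l'=A'^L\Pi_l'$, and sum over $i,l$. This gives
\[
\|D_L\|\lesssim\|A^L\Delta\|+\|\Delta A'^L\|\le\beta+\|\Delta\|\,\|D_L\| .
\]
For small $t$ the last term is absorbed, so $\|D_L\|\lesssim\beta$. Finally, $D_{L+j}=D_LA'^j+A^LD_j$, and the first identity for $D_j$ gives $\sum_j\|A^LD_j\|\lesssim\|A^L\Delta\|\le\beta$. This proves \eqref{eq:D}.

The two systems share $\Sigma$ and $F$. So $\Ob$, $\Co$ and $\Jo$ change by $\lesssim ts$, and Weyl's inequality gives $s(\theta')\ge s(\theta)/2$ for small $t$.

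\emph{Step 3: divergence between the records.} List the scalar output and state observations in time order as a vector $z$. Under $\theta$ we have $z=\xi+\mathcal Gu$. Here $\xi\sim\mathcal N(0,\Gamma)$ is the record with zero input, and $\mathcal G$ is the strictly causal input response. Define $\Gamma'$ and $\mathcal G'$ in the same way.

With zero input, the map from all states and outputs to $(x_0,\omega,\nu)$ has norm at most $1+2\kappa$. The latter vector has covariance at least $I/\kappa$. Passing to a principal submatrix gives $\|\Gamma^{-1}\|\lesssim1$, and likewise $\|\Gamma'^{-1}\|\lesssim1$.

At time lag $j$, the blocks of $\Gamma'-\Gamma$ are among $CD_j\Sigma C^\top$, $CD_j\Sigma$, $D_j\Sigma C^\top$ and $D_j\Sigma$. The last occurs only between two state samples, so only for $j=0$, where it vanishes, or for $j\ge L$. The blocks of $\mathcal G'-\mathcal G$ are $CD_jB$ and $D_jB$. Put $b=(\mathcal G-\mathcal G')u$. By \eqref{eq:D} and Minkowski's inequality,
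\[
\|\Gamma'-\Gamma\|_F^2\lesssim T\beta^2,\qquad\E_\theta\|b\|^2\lesssim T\beta^2 .
\]
The divergence $\mathrm{KL}_0$ of $\mathcal N(0,\Gamma)$ from $\mathcal N(0,\Gamma')$ is at most the symmetrized divergence, so
\[
\mathrm{KL}_0\le\tfrac12\tr\big[\Gamma'^{-1}(\Gamma-\Gamma')\Gamma^{-1}(\Gamma-\Gamma')\big]\lesssim T\beta^2 .
\]
Let $\pi_a$ and $\tau_a^2$ be the linear predictor and prediction variance of coordinate $a$ from the earlier coordinates under $\Gamma$. Define $\pi_a'$ and $\tau_a'^2$ from $\Gamma'$. Given the earlier observations and inputs, $z_a$ is Gaussian under the two systems, with variances $\tau_a^2$ and $\tau_a'^2$. On a record generated by $\theta$, the two conditional means differ by
\[
(\pi_a-\pi_a')(\xi)+\big(b_a-\pi_a'(b)\big).
\]
Also $\sum_a(b_a-\pi_a'(b))^2/\tau_a'^2=b^\top\Gamma'^{-1}b$. The input rule is the same under both systems. The chain rule and $(x+y)^2\le2x^2+2y^2$ therefore bound the divergence between the full records:
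\begin{equation}\label{eq:KL}
\mathrm{KL}\le2\,\mathrm{KL}_0+\E_\theta\,b^\top\Gamma'^{-1}b\lesssim Tt^2s^2 .
\end{equation}

\emph{Step 4: no filter suits both systems.} Take $u_0=0$ and a unit vector $\bar x_0$ with $\|\Delta\bar x_0\|=\|\Delta\|$. As functions of $y_1$, the two Kalman estimates of $x_1$ differ by
\[
h(y_1)=h_0+(K_1'-K_1)(y_1-CA\bar x_0),\qquad h_0=(I-K_1'C)\Delta\bar x_0 .
\]
Since $(I-K_1'C)^{-1}=I+\bar P_1'C^\top R^{-1}C$, we have $\|h_0\|\gtrsim t$. Under $\theta$ the second term of $h$ is symmetric about zero, so $\|h\|\ge\|h_0\|$ with probability at least $1/2$.

The two Gaussian densities $f,f'$ of $y_1$ have covariances at least $R$, and their means and covariances differ by $\lesssim t$. For small $t$, Pinsker's inequality bounds their total variation distance by $1/4$. So every filter $g$ satisfies
\[
\gap_\theta(g)+\gap_{\theta'}(g)\ge\frac12\int\|h\|^2\min\{f,f'\}\ge\frac{\|h_0\|^2}8\gtrsim t^2 .
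\]
Choose $t=\kappa^{c_1}\varepsilon$, with an absolute $c_1$ so large that this sum exceeds $2\varepsilon^2$ and that $\|\Delta\|>2\varepsilon$. The hypothesis on $\varepsilon$ keeps $t$ as small as required above. This proves (a).

No filter, and no estimate of the state matrix, now succeeds for both systems. A learner as in (b) thus gives a test between them with both error probabilities at most $\delta$. By the Bretagnolle--Huber inequality \cite{Tsy}, these probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\mathrm{KL}\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$, and \eqref{eq:KL} proves (b). \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{ap:gauss}

We use three standard facts about a $k\times k$ matrix of independent $\mathcal N(0,1)$ entries. Its norm exceeds $2\sqrt k+h$ with probability at most $e^{-h^2/2}$ \cite{DS}. After division by $\sqrt k$, its spectral radius is at most $1+o(1)$ \cite{Gem}, and its empirical spectral distribution tends to the uniform law on the unit disc \cite{Bai}.

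So Assumption \ref{as1} holds with $\kappa=n$ with probability tending to one. Theorem \ref{thm:median} applies with $\varsigma=\rho/\sqrt n$, and we work on the event where its conclusions hold. The limiting median modulus is $\rho/\sqrt2$, which gives the formula for $\sK$ as in Corollary \ref{cor}.

\emph{Step 1: upper bound on $\sU$.} Put $k=(m+p+1)L+1$, which is at most $n$ for large $n$. Reduce $\Xi$ to upper Hessenberg form $H$ by Householder reflections. Each reflection is independent of the trailing square block on which it acts. So after $n-k$ steps the trailing $k\times k$ block is still standard Gaussian, and later steps conjugate it orthogonally. Its final value $H_k$ therefore satisfies $\|H_k\|\le2\sqrt k+h$, where $h=\sqrt{2\log n}$, with probability at least $1-1/n$.

Multiplying a row vector by $H$ extends its support by at most one place to the left. Thus $\|w^\top H^L\|\le\|H_k\|^L\|w\|$ for $w$ supported on the last $k-L$ coordinates. Hence $A^L$ has $(m+p)L+1$ singular values at most $(\varsigma\|H_k\|)^L$. The corresponding right and left singular subspaces contain unit vectors annihilated by all the other blocks of $\Ob$ and of $\Co$, respectively. Using $L\le k$,
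\[
\sU\le\varsigma^L(2\sqrt k+h)^L\le(2\varsigma\sqrt k)^Le^{h\sqrt L/2}\le(2\varsigma\sqrt k)^Le^{(L+h^2)/4}.
\]
Since $4\sqrt e<7$ and $k\le(m+p+2)L$, we obtain $\sU^2\le n\,(7(m+p+2)\rho^2L/n)^L$.

\emph{Step 2: the characteristic polynomial.} Let $\chi(z)=\det(z-\Xi)=\sum_ja_jz^j$, with roots $\mu_i=\lambda_i/\varsigma$. We show that, with probability tending to one,
\begin{equation}\label{eq:chi}
|a_j|\le n\sqrt{n!/j!}\quad\text{for all }j,\qquad|\chi'(\mu_i)|\gtrsim\sqrt{n!}\quad\text{for all }i .
\end{equation}
Distinct principal minors of $\Xi$ are uncorrelated, so $\E a_j^2=\binom nj(n-j)!=n!/j!$. Markov's inequality and a union bound give the first claim.

For fixed complex $z$, $|\chi(z)|$ is the product of the distances of each column of $\Xi-z$ from the complex span of the earlier ones. Given the earlier columns, such a distance is $\|P(g-v)\|$. Here $g$ is real standard Gaussian, $v$ is fixed, and $P$ is a Hermitian projector whose rank $l$ runs through $n,\dots,1$. The matrix $\operatorname{Re}P$ has spectrum in $[0,1]$ and trace $l$. So for $t>0$,
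\[
\E e^{-t\|P(g-v)\|^2}\le\det(I+2t\operatorname{Re}P)^{-1/2}\le(1+2t)^{-l/2}.
\]
The right side is the Laplace transform of a chi-square variable $X_l$ with $l$ degrees of freedom. Integrating against $t^{-3/4}dt$ gives $\E\|P(g-v)\|^{-1/2}\le\E X_l^{-1/4}$. This is finite for $l=1,2$, and at most $(\E X_l^{-1})^{1/4}=(l-2)^{-1/4}$ for $l\ge3$. Therefore $\E|\chi(z)|^{-1/2}\lesssim(n!)^{-1/4}$. By Markov's inequality, with probability at least $1-1/n$ the area integral of $|\chi|^{-1/2}$ over $|z|\le4\sqrt n$ is $\lesssim(n!)^{-1/4}$.

With probability tending to one, the roots lie in $|z|\le3\sqrt n$. By Assumption \ref{as2} they are separated by at least $n^{-c}$. On the disc of radius $n^{-c-1}$ about $\mu_i$ we thus have $|\chi(z)|\le(1+1/n)^n|\chi'(\mu_i)|$. Restricting the integral to this disc gives the second claim in \eqref{eq:chi}.

\emph{Step 3: lower bound on $\sU$.} Put $\psi_j(x)=x^j/\sqrt{j!}$. For $l\ge1$,
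\begin{equation}\label{eq:psi}
\psi_j(x)\le\psi_l(x)\quad\text{if }j\ge l\text{ and }x\le\sqrt l,\text{ or if }j\le l\text{ and }x\ge\sqrt l .
\end{equation}
The coefficient of $z^{l-1}$ in $\chi(z)/(z-\mu_i)$ equals both $\sum_{j\ge l}a_j\mu_i^{j-l}$ and $-\sum_{j<l}a_j\mu_i^{j-l}$. Use the first form if $|\mu_i|\le\sqrt l$ and the second otherwise. By \eqref{eq:chi} and \eqref{eq:psi}, its modulus is at most $n^2\sqrt{n!/l!}$. So the coefficient of $z^j$ in the Lagrange polynomial $\chi(z)/((z-\mu_i)\chi'(\mu_i))$ has modulus $\lesssim1/\sqrt{j!}$.

Let $\Lambda_i$ be the part of this polynomial of degree less than $L$. For every root $\mu_l$,
\[
|\mathbf 1_{\{l=i\}}-\Lambda_i(\mu_l)|\lesssim\psi_L(|\mu_l|).
\]
If $|\mu_l|\le\sqrt L$, this follows by applying \eqref{eq:psi} to the discarded terms. Otherwise apply it to the retained terms and to $\psi_0=1$. For any vector $v$,
\[
C\Pi_iv=C\Lambda_i(\Xi)v+\sum_l\big(\mathbf 1_{\{l=i\}}-\Lambda_i(\mu_l)\big)C\Pi_lv .
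\]
The sequence $\varsigma^j\sqrt{j!}$ decreases for $j\le n$, and $\lambda_l^L\Pi_lv=\Pi_lA^Lv$. Hence
\[
\|\Pi_iv\|\lesssim\|C\Pi_iv\|\lesssim\sum_{j<L}\frac{\|CA^jv\|}{\varsigma^j\sqrt{j!}}+\frac{\|A^Lv\|}{\varsigma^L\sqrt{L!}}\lesssim\frac{\|\Ob v\|}{\varsigma^L\sqrt{L!}} .
\]
Summing over $i$ gives $\sU^2\ge\sigma_n(\Ob)^2\gtrsim\varsigma^{2L}L!\ge(\rho^2L/(en))^L$. \qed

\end{document}
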